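# SIZE-INDEPENDENT POINTWISE ERROR BOUNDS FOR AN ANISOTROPIC TVL1 ALGORITHM UNDER SMOOTH BLUR AND DENSE IMPULSIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound, at every pixel, the difference between a multichannel image and the iterates of the anisotropic TVL1 algorithm of Yang, Zhang and Yin, run with geometric continuation. The blur is any sufficiently smooth and wide cross-channel convolution with exponential decay and an invertible matrix of total weights. It may be singular. The impulsive noise is independent across pixels and has zero as its median with a fixed margin, which allows balanced salt-and-pepper noise of any density below one. For an explicit range of fidelity weights, the error is bounded by three terms. The first decays geometrically in the iteration count. The second measures dense noise and the distance to a comparison image. The third decays exponentially away from rare noise clusters and from the places where the comparison image is not locally flat or a straight digital edge. All constants are polynomial in the blur width and independent of the image size. Consequently, for polylogarithmic blur widths, a piecewise Lipschitz scene with nondegenerate piecewise smooth edges, sampled on a randomly shifted $n\times n$ grid, is with high probability restored in $n^2\,\mathrm{polylog}\,n$ operations to accuracy $(\mathrm{polylog}\,n)/n$, except at $\mathrm{polylog}\,n$ pixels near its corners and junctions.

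**Key words.** impulsive noise, cross-channel blur, total variation, continuation, pointwise error bound, exact recovery

**AMS subject classifications.** 68U10, 65J22, 65K10, 90C25

## 1. Introduction.

We study the restoration of an $n\times n$ image $\bar u$ with $m$ channels from

$$f=K\bar u+\omega+\xi, \tag{1.1}$$

where $K$ is a periodic cross-channel blur, $\omega$ is impulsive noise, and $\xi$ is a small perturbation, possibly zero. The anisotropic TVL1 model is

$$\min_u\ \|Du\|_1+\mu\|Ku-f\|_1, \tag{1.2}$$

where $D=(D_1;D_2)$ collects the forward differences of all channels. Yang, Zhang and Yin [18], building on [15], solve this model and its isotropic counterpart by alternating shrinkage with FFT-based least squares while increasing the penalty parameters. They call the method FTVd.

In their experiments, about 250 iterations restore blurred images with up to 60% of the pixels corrupted. Their analysis treats fixed penalty parameters. It gives an asymptotic contraction factor that is shown to be at most one, and it does not compare the output with $\bar u$. This leaves a basic question: *how close to the original image does the algorithm get, at which pixels, and after how much work?*

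We answer this question for smooth blurs. Let $k$ be the width of the blur, and double the penalty parameters every $T$ iterations, where $T$ is a suitable power of $k$. Under the assumptions of Section 2, the iterates satisfy

$$|u^t(p)-\bar u(p)|\le T^2\Big(2^{-t/T}+\|\bar u-\tilde u\|_\infty+\|\xi\|_\infty+e^{-\operatorname{dist}(p,\ \mathcal S(\tilde u)\cup\mathcal B)/T^2}\Big) \tag{1.3}$$

for every iteration $t$, every pixel $p$ and every comparison image $\tilde u$ with $\|\tilde u\|_\infty\le1$. Here $\mathcal S(\tilde u)$ consists of the pixels near which $\tilde u$ is neither flat nor a straight digital edge. The set $\mathcal B$ depends only on the noise and contains any given pixel with probability at most $e^{-ck}$. The image size does not appear, and no structure is required of $\bar u$.

**1.1. Impulsive noise and recovery guarantees.** Nikolova [13] showed that nonsmooth fidelity terms can fit data exactly and ignore outliers. Hohage and Werner [10] obtained convergence rates when the corrupted set has small measure. Bernstein and Fernandez-Granda [1] proved exact deconvolution of separated spikes in one dimension, provided that the outliers are separated too. Errors of density close to one were corrected by Wright and Ma [16] and by Nguyen and Tran [12], for random or randomly sampled incoherent measurements. A smooth blur is deterministic and has nearly parallel neighboring columns, and these results do not cover it.

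**1.2. Variational approach and continuation.** Chan and Esedoglu [3] studied the images that TVL1 denoising leaves unchanged. For uncorrupted data, anisotropic TV is known to recover images with axis-parallel edges from blur [4] and from low frequencies [11]. Curved shapes are treated in [9] under a reducibility condition and in [8] under a nondegenerate source condition.

On the algorithmic side, sharp minima give linear convergence of restarted methods [14], and continuation converges linearly for sparse least squares under restricted eigenvalue conditions [17]. These arguments use global Euclidean distances. Applied to an $\ell_1$ growth estimate for (1.2), the restart argument gives an iteration bound that grows like a power of $n$. It also gives no local information when the estimate fails at a single corner.

**1.3. Contributions.** Our main result is (1.3), stated as Theorem 3.4. It rests on two new estimates.

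The first is a growth inequality for (1.2) that holds at straight digital edges of every slope under dense noise (Proposition 2.3). No source condition is assumed. The proof combines a dual field interpolating separated signs, as in [2, 11], with Chow's idea [5] that a threshold function is determined by its moments of degree at most one.

The second shows that such an inequality forces FTVd to converge linearly in the maximum norm, at a rate independent of $n$ (Theorem 3.3). We use exponential weights in the manner of Combes and Thomas [6]. The key point is that the weights change the norm of the least squares projection only to second order.

For sampled scenes, we deduce nearly linear time restoration away from corners and junctions. We also deduce exact recovery when the scene is piecewise constant with smooth edges. Finally, we show that exact recovery by the model can fail beyond the median threshold, at corners, and for isotropic TV.

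**1.4. Organization.** Section 2 gives the algorithm, the assumptions and the growth inequality. Section 3 contains the convergence analysis. Section 4 treats sampled scenes and the limits of recovery, and Section 5 concludes.

## 2. Basic algorithm and sharp optimality.

Pixels are points of $(\mathbb Z/n\mathbb Z)^2$. Distances are measured in the maximum norm, and the distance to the empty set is infinite. Let $Q(p,r)$ be the square of pixels within distance $r$ of $p$. The symbol $|\cdot|$ denotes the maximum norm of a vector, the sum of the absolute entries of a matrix, or the order of a multi-index. We write $D^\alpha=D_1^{\alpha_1}D_2^{\alpha_2}$ and $a_\pm=\max\{\pm a,0\}$.

ASSUMPTION 1. *$K$ is periodic convolution with a kernel $\kappa:\mathbb Z^2\to\mathbb R^{m\times m}$, and $K_0=\sum_q\kappa(q)$ is invertible. For a width $k$, an integer $s\ge9$ and a constant $C_0$,*

$$\sum_q|\kappa(q)|e^{|q|/k}\le C_0,\qquad |K_0^{-1}|\le C_0,\qquad \sum_q|D^\alpha\kappa(q)|\le C_0k^{-s}\quad(|\alpha|=s).$$

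For example, the entries of $\kappa$ may be multiples of normalized Gaussians with different widths comparable to $k$, or of $s$-fold iterated $k\times k$ averages. In the latter case $K$ can be singular.

ASSUMPTION 2. *Within each channel the entries of $\omega$ are independent. For some $\delta\in(0,1]$, every entry satisfies*

$$\mathbb P(\omega_j>0)\le\frac{1-\delta}2,\qquad \mathbb P(\omega_j<0)\le\frac{1-\delta}2.$$

If $K\bar u$ has entries in $[0,1]$, then salt-and-pepper noise of density $\nu<1$, with salt and pepper equally likely, satisfies this assumption with $\delta=1-\nu$.

Throughout the paper both assumptions hold unless stated otherwise, and

$$k\ge k_0,\qquad n\ge k^2,\qquad k^{-1}\le\mu\le k^{(s-9)/2},\qquad \|\bar u\|_\infty,\ \|f\|_\infty\le1. \tag{2.1}$$

The large constant $k_0$ and the positive constants $c,C$ depend only on $m,s,C_0,\delta$. The values of $c$ and $C$ may change between occurrences.

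**2.1. Alternating minimization with continuation.** Let $H=(D;\mu K)$ and $b=(0;\mu f)$, so that (1.2) minimizes $\|Hu-b\|_1$. Each pixel carries $3m$ rows of $H$. Distances and weights of rows refer to their pixels. The penalty problem

$$\min_{u,z}\ \|z\|_1+\frac\beta2\|z-(Hu-b)\|_2^2$$

is the anisotropic problem of [18], with its second penalty parameter set to $\gamma=\mu\beta$.

> ALGORITHM 1. Input $f,K,\mu$ and an integer $T\ge1$. Set $u^0=f$. For $t=0,1,\dots$, let $\beta_t=2^{\lfloor t/T\rfloor}$ and compute
>
> 1) $z=\max\{|Hu^t-b|-1/\beta_t,0\}\circ\operatorname{sgn}(Hu^t-b)$, componentwise;
>
> 2) $u^{t+1}=\arg\min_u\|Hu-b-z\|_2$.

As in [18], an iteration costs $O(n^2\log n)$ operations. Our schedule differs from the one implemented there: we keep $\gamma/\beta$ fixed, and we end each stage after $T$ iterations instead of using a residual test.

The matrix $M=H^\top H$ is invertible by (2.7) below. Put $H^\dagger=M^{-1}H^\top$, and let $P=HH^\dagger$ be the orthogonal projection onto the range of $H$. With $\operatorname{clip}$ denoting componentwise projection onto $[-1,1]$, the iteration is

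$$u^{t+1}=u^t-\beta_t^{-1}H^\dagger\operatorname{clip}\big(\beta_t(Hu^t-b)\big). \tag{2.2}$$

**2.2. Sharp optimality conditions.** Define $\tau_a(v)=v\operatorname{sgn}a$ for $a\neq0$ and $\tau_0(v)=|v|$. This function of $v$ is positively homogeneous and 1-Lipschitz, and

$$\tau_a(v)\le|a+v|-|a|\le\tau_0(v).$$

For vectors, $\tau_d(v)=\sum_i\tau_{d_i}(v_i)$ is the directional derivative of the 1-norm at $d$. For a set $\mathcal A$ of pixels, let $d^{\mathcal A}$ be $d$ with its entries at those pixels set to zero.

We first show that smooth perturbations increase the fidelity term, however dense the noise is.

PROPOSITION 2.1. *There is a set $\mathcal B$ of pixels, depending only on $\operatorname{sgn}\omega$, with $\mathbb P(p\in\mathcal B)\le e^{-ck}$ for every $p$, such that $d=(-\omega)^{\mathcal B}$ satisfies*

$$\tau_d(g)\ge\frac\delta2\|g\|_1-Ck^{(s+1)/2}\sum_{|\alpha|=s+1}\|D^\alpha g\|_1\qquad\text{for all images } g.$$

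*Proof.* Let $L=\lceil\sqrt k\rceil$ and partition the grid into rectangles with sides between $L$ and $2L$. Fix one rectangle and one channel. Let $\mathcal P$ be the space of polynomials of degree at most $s$ on the rectangle.

Rescaling to the unit square and using equivalence of norms gives $\|\phi\|_\infty\le CL^{-2}\|\phi\|_1$ on $\mathcal P$, for large $L$. If $\|\phi\|_1=1$, then $\|\phi\|_2^2\le CL^{-2}$, and Assumption 2 gives $\mathbb E\,\tau_{-\omega}(\phi)\ge\delta$. By Hoeffding's inequality, $\tau_{-\omega}(\phi)\ge3\delta/4$ except with probability $e^{-cL^2}$. The $\ell_1$ unit sphere of $\mathcal P$ has a $\delta/4$-net with at most $C$ points. Hence, except with probability $Ce^{-cL^2}$,

$$\tau_{-\omega}(\phi)\ge\tfrac\delta2\|\phi\|_1\qquad\text{for all }\phi\in\mathcal P. \tag{2.3}$$

Let $\mathcal B$ be the union of the rectangles where (2.3) fails in some channel. Then (2.3) holds on every rectangle with $d$ in place of $-\omega$.

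Given $g$, choose $\phi\in\mathcal P$ so that, for each $|\alpha|\le s$, the difference $D^\alpha(g-\phi)$ has mean zero on the subrectangle where it is defined. These conditions form a nonsingular triangular system. Applying the discrete Poincaré inequality $s+1$ times gives

$$\|g-\phi\|_1\le CL^{s+1}\sum_{|\alpha|=s+1}\|D^\alpha g\|_1$$

on the rectangle. Moreover,

$$\tau_d(g)\ge\tau_d(\phi)-\|g-\phi\|_1\ge\tfrac\delta2\|g\|_1-2\|g-\phi\|_1.$$

Summing over rectangles and channels completes the proof. □

Next we treat the regularization term. Let $R=\lceil k^{7/6}\rceil$. A pixel $p$ is *regular* for an image $\tilde u$ if, on $Q(p,20R)$, each channel of $\tilde u$ either is constant or takes two values on two sets strictly separated by a line. Let $\mathcal S(\tilde u)$ be the set of pixels that are not regular.

PROPOSITION 2.2. *Let $d=(D\tilde u)^{\mathcal S(\tilde u)}$. For every image $h$ there is an image $\eta$, with $\|D^\alpha\eta\|_\infty\le CR^{-1-|\alpha|}$ for $|\alpha|\le21$, such that*

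$$\tau_d(Dh)\ge\langle\eta,h\rangle+cR^{-3}\|Dh\|_1.$$

*Proof.* It suffices to treat one channel. We call a pair of adjacent pixels a *bond*, so that each difference $D_ih(p)$ belongs to a bond. We call $p$ an *edge pixel* if $d_1(p)\ne0$ or $d_2(p)\ne0$.

*Step 1: a dual field.* On the square $Q(p,20R)$ of a regular pixel, the nonzero differences $D_i\tilde u$ have one sign for each $i$. We can therefore define a function equal to $\pm1$ within distance $R$ of the pixels with $\pm d_i>0$, and to zero elsewhere. Let $z_i$ be its convolution with a smooth probability bump of radius $R$. Then $|z_i|\le1$ and $|D^\alpha z_i|\le C_\alpha R^{-|\alpha|}$. Also $z_i=\operatorname{sgn}d_i$ wherever $d_i\neq0$, and $z_i$ vanishes farther than $2R$ from the edge pixels. Thus

$$\tau_d(Dh)=\langle D^\top z,h\rangle+\sum_{p,i}X_i(p),\qquad X_i=\tau_{d_i}(D_ih)-z_iD_ih\ge0. \tag{2.4}$$

Farther than $2R$ from the edge pixels we have $X_i=|D_ih|$.

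*Step 2: one-sided bounds.* Fix an edge pixel $p$ and take it as the origin. After reflecting or exchanging the axes, we may assume that the separating line is $y=ax+a_0$ with $|a|,|a_0|\le1$, and that $\tilde u$ is larger above it. Put

$$V=[-5R,5R]\times[-11R,11R],\qquad V^\pm=\{(x,y)\in V:\pm y\ge10R\}.$$

Let $X_V$ be the sum of $X$ over the bonds in $V$. Endpoints of bonds crossing the line satisfy $|y|\le|x|+2$, so they are farther than $2R$ from $V^\pm$. Hence $X_i=|D_ih|$ on the bonds in $V^\pm$.

Let $\pi^\pm$ be smooth probability bumps of scale $R$ supported in $V^\pm$, and put $h^\pm=\langle\pi^\pm,h\rangle$. The Poincaré inequality gives

$$\sum_{V^\pm}|h-h^\pm|\le CRX_V.$$

We have $z_2\ge0$ on $V$, so $X_2\ge(D_2h)_-$ on each vertical bond of $V$ that does not cross the line. If $(x,y)\in Q(p,5R)$ lies above the line and $(x,y')\in V^+$, then $h(x,y)-h(x,y')$ is therefore at most the sum of $X_2$ over column $x$ of $V$. Average over $y'$, sum over $(x,y)$, and argue symmetrically below the line. This gives

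$$\sum_{\text{above}}(h-h^+)_++\sum_{\text{below}}(h^--h)_+\le CRX_V, \tag{2.5}$$

where both sums are restricted to $Q(p,5R)$.

*Step 3: two-sided bounds.* Consider the affine functions $\zeta$ with $\zeta\ge1$ at the pixels of $Q(p,20R)$ above the line and $\zeta\le-1$ at those below. They form a nonempty polyhedron containing no line, so it has a vertex. At a vertex, $\zeta=\pm1$ at three noncollinear pixels. The corresponding determinant is a nonzero integer. Cramer's rule therefore gives $|\nabla\zeta|\le CR$, and so $|\zeta|\le CR^2$ on the square.

Let $0\le\chi\le1$ be a smooth cutoff of scale $R$, equal to one on $Q(p,4R)$ and supported in $Q(p,5R)$. Put $g=h-h^-$. From $|g|\le|\zeta g|=-\zeta g+2(\zeta g)_+$ and (2.5), we get

$$\sum_{Q(p,4R)}|g|\le-\langle\chi\zeta,g\rangle+CR^4|h^+-h^-|+CR^3X_V=\langle\eta_p,h\rangle+CR^3X_V,$$

where, with the appropriate sign,

$$\eta_p=-\chi\zeta+\Big(\sum\chi\zeta\Big)\pi^-\pm CR^4(\pi^+-\pi^-).$$

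This function is supported in $V$ and satisfies $|D^\alpha\eta_p|\le C_\alpha R^{2-|\alpha|}$.

*Step 4: summation.* Let $p$ range over a maximal set of edge pixels with mutual distances greater than $R$. Their rectangles $V$ have bounded overlap. Every bond based within $2R$ of an edge pixel lies in one of the squares $Q(p,4R)$. The sum of $|D_ih|$ over the bonds in such a square is at most $4\sum_{Q(p,4R)}|g|$. On all other bonds, $|D_ih|=X_i$. Hence

$$\|Dh\|_1\le C_1R^3\sum X+4\Big\langle\sum_p\eta_p,h\Big\rangle$$

for a constant $C_1$. By (2.4), the proposition holds with $\eta=D^\top z-4(C_1R^3)^{-1}\sum_p\eta_p$. □

PROPOSITION 2.3. *Let $\Gamma=k^s$. The convolution kernel $H(q)$ of $H$ satisfies*

$$\sum_q|H(q)|e^{|q|/\Gamma}\le\Gamma, \tag{2.6}$$

*and every image $h$ satisfies*

$$\|h\|_r\le\Gamma\|Hh\|_r\qquad(r=1,2,\infty). \tag{2.7}$$

*For any image $\tilde u$, let $\mathcal A=\mathcal S(\tilde u)\cup\mathcal B$ and $d=(D\tilde u;-\mu\omega)^{\mathcal A}$. Then*

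$$\tau_d(Hh)\ge\Gamma^{-1}\|h\|_1\qquad\text{for all }h. \tag{2.8}$$

*Proof.* Assumption 1 and (2.1) give (2.6).

Let $N=I-K_0^{-1}K$. Its kernel sums to zero. Telescoping each shift gives $N=N_1D_1+N_2D_2$, where $N_1,N_2$ are convolutions whose kernels have 1-norm at most $Ck$. Since $\mu\ge1/k$,

$$\|h\|_r\le C\|Kh\|_r+Ck\|Dh\|_r\le Ck\|Hh\|_r. \tag{2.9}$$

This proves (2.7).

Now take $\eta$ from Proposition 2.2 and write $h=\sum_{j=0}^{21}N^jK_0^{-1}Kh+N^{22}h$. Differences commute with convolutions, so $\|(N^\top)^{21}\eta\|_\infty\le Ck^{21}R^{-22}$. Therefore

$$|\langle\eta,h\rangle|\le CR^{-1}\|Kh\|_1+C(k/R)^{22}\|Dh\|_1.$$

Also, $\|D^\alpha Kh\|_1\le Ck^{-s}\|Dh\|_1$ for $|\alpha|=s+1$. Setting further entries of $d$ to zero can only increase $\tau_d$. Propositions 2.1 and 2.2 thus give

$$\tau_d(Hh)\ge\big(ck^{-7/2}-Ck^{-11/3}-C\mu k^{-(s-1)/2}\big)\|Dh\|_1+\big(\tfrac\delta2\mu-Ck^{-7/6}\big)\|Kh\|_1.$$

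By (2.1), $\mu k^{-(s-1)/2}\le k^{-4}$ and $\mu\ge k^{-1}$. For large $k$ the right side is at least $ck^{-7/2}\|Hh\|_1$. Together with (2.9), this proves (2.8). □

## 3. Convergence analysis.

Up to and including Theorem 3.3, we use only (2.6)–(2.8). A positive weight $w$ on the pixels is *$\rho$-slow* if $w(p)\le e^{\operatorname{dist}(p,q)/\rho}w(q)$ for all $p,q$. We also write $w$ for multiplication by this weight, and we put $A_w=wAw^{-1}$.

For $\rho\ge\Gamma$ we have $e^{|q|/\rho}-1\le(\Gamma/\rho)e^{|q|/\Gamma}$. Hence (2.6) gives, for $A=H$ or $H^\top$ and any $\rho$-slow $w$,

$$\|A\|_r\le\Gamma,\qquad\|A_w-A\|_r\le\Gamma^2/\rho\qquad(r=1,2,\infty). \tag{3.1}$$

Set $\rho_0=8\Gamma^5$.

LEMMA 3.1. *If $w$ is $\rho$-slow with $\rho\ge2\rho_0$, then*

$$\|P_w\|_2^2\le1+\Gamma^C/\rho^2,\qquad\|(H^\dagger)_w\|_\infty\le\Gamma^C.$$

*Proof.* Suppose first only that $\rho\ge\rho_0$. We have $\|M^{-1}\|_2\le\Gamma^2$ and $\|M_w-M\|_2\le3\Gamma^3/\rho$. A Neumann series gives

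$$\|M_w^{-1}\|_2\le2\Gamma^2,\qquad\|M_w^{-1}-M^{-1}\|_2\le6\Gamma^7/\rho.$$

It follows that $\|(H^\dagger)_w\|_2\le4\Gamma^3$ and $\|P_w-P\|_2\le\Gamma^C/\rho$.

The matrix $P_w$ is idempotent. Relative to its range and the orthogonal complement, it has the form $\begin{pmatrix}I&Y\\0&0\end{pmatrix}$. Since $P$ is symmetric,

$$\|P_w\|_2^2=1+\|Y\|_2^2=1+\|P_w-(P_w)^\top\|_2^2\le1+4\|P_w-P\|_2^2.$$

This proves the first bound.

For the second, apply $\|(H^\dagger)_w\|_2\le4\Gamma^3$ to the weights $e^{\operatorname{dist}(\cdot,q)/\rho_0}$. The entries of $H^\dagger$ linking pixels $p$ and $q$ are then at most $4\Gamma^3e^{-\operatorname{dist}(p,q)/\rho_0}$ in absolute value. For a $2\rho_0$-slow weight, the absolute row sums of $(H^\dagger)_w$ are therefore at most $C\Gamma^3\rho_0^2$. □

LEMMA 3.2. *Let $w$ be $\rho_0$-slow and $\|\lambda\|_\infty\le1$. If $\lambda_i(Hh)_i\ge\tau_{d_i}((Hh)_i)-\sigma_i$ for every row $i$, then*

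$$\|wh\|_1\le2\Gamma\Big(\langle\lambda,H(wh)\rangle+\sum_iw_i\sigma_i\Big).$$

*Proof.* Multiplying the hypothesis by $w_i$ and summing gives $\langle\lambda,wHh\rangle+\sum_i w_i\sigma_i\ge\tau_d(wHh)$. By (3.1), replacing $wHh$ with $H(wh)$ changes each side by at most $(\Gamma^2/\rho_0)\|wh\|_1$. Now apply (2.8) to $wh$ and use $2\Gamma^2/\rho_0\le1/(2\Gamma)$. □

THEOREM 3.3 (Size-independent linear convergence). *Let $H$ and $d$ satisfy (2.6)–(2.8), and let $\|\tilde u\|_\infty,\|u^0\|_\infty\le1$. Let $b$ be any vector with $\|H\tilde u-b-d\|_\infty\le\varepsilon$. If $T\ge\Gamma^C$, then the iterates (2.2) satisfy*

$$\|u^t-\tilde u\|_\infty\le\Gamma^C/\beta_t\qquad\text{whenever }\beta_t\varepsilon\le1.$$

*Proof.* Fix $\beta$ with $\beta\varepsilon\le1$. In terms of the scaled error $x=\beta(u-\tilde u)$, one iteration is

$$x^+=x-H^\dagger\lambda(x),\qquad\lambda(x)=\operatorname{clip}(Hx+a),\qquad a=\beta(H\tilde u-b).$$

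*Step 1: a bounded fixed point.* Let $\varphi$ be the Huber function, defined by $\varphi'=\operatorname{clip}$ and $\varphi(0)=0$. It is convex, and $|v|-\frac12\le\varphi(v)\le|v|$. Since $|a_i-\beta d_i|\le1$, every real $v$ satisfies

$$v\operatorname{clip}(v+a_i)\ge\varphi(v+a_i)-\varphi(a_i)\ge\tau_{d_i}(v)-3.$$

Apply Lemma 3.2 with $w=e^{-\operatorname{dist}(\cdot,p)/\rho_0}$. For every pixel $p$ and every $x$, we get

$$\|wx\|_1\le2\Gamma\langle\lambda(x),H(wx)\rangle+\Gamma^C. \tag{3.2}$$

The coercive function $\sum_i\varphi((Hx+a)_i)$ has a minimizer $x_\beta$, and $H^\top\lambda(x_\beta)=0$. By (3.2), $\|wx_\beta\|_1\le\Gamma^C$ for every $p$. In particular, $\|x_\beta\|_\infty\le\Gamma^C$.

*Step 2: large errors force nearby dissipation.* Put

$$g=x-x_\beta,\qquad v=Hg,\qquad y=\lambda(x)-\lambda(x_\beta).$$

Clipping is monotone and 1-Lipschitz, so $y_iv_i\ge y_i^2$. Using $H^\top\lambda(x_\beta)=0$, $\|y\|_\infty\le2$ and (3.1), we obtain

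$$\langle\lambda(x),H(wx)\rangle=\langle y,H(wg)\rangle+\langle y,H(wx_\beta)\rangle\le\sum_jw_jy_jv_j+\frac{2\Gamma^2}{\rho_0}\|wg\|_1+\Gamma^C.$$

Insert this in (3.2) and use $4\Gamma^3/\rho_0\le1/2$. This gives $\|wg\|_1\le4\Gamma\sum_jw_jy_jv_j+\Gamma^C$. For a row $i$ at the pixel $p$, we have $|v_i|\le\|wHg\|_1\le2\Gamma\|wg\|_1$. Hence

$$|v_i|\le\Gamma^C(1+S_i),\qquad S_i=\sum_je^{-\operatorname{dist}(i,j)/\rho_0}y_jv_j. \tag{3.3}$$

*Step 3: a local energy.* For $\rho\ge2\rho_0$, to be chosen below, define

$$E_p(v)=\sum_ie^{-\operatorname{dist}(i,p)/\rho}v_i^2,\qquad E(v)=\max_pE_p(v),\qquad G_p=\sum_ie^{-\operatorname{dist}(i,p)/\rho}y_iv_i.$$

Then $\sqrt E$ is a norm that dominates the maximum norm. Treating the cases $S_i\le1$ and $S_i>1$ separately in (3.3) gives

$$v_i^2\le\Gamma^C\big(1+\sqrt{E(v)}\,S_i\big).$$

Since $\rho\ge2\rho_0$, we also have $\sum_ie^{-\operatorname{dist}(i,p)/\rho}S_i\le C\rho_0^2G_p$. Thus there is $\Theta=\Gamma^C\ge\rho_0$, independent of $\rho$ and $\beta$, such that

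$$E_p(v)\le\Theta^2\rho^2+\Theta\sqrt{E(v)}\,G_p. \tag{3.4}$$

Because $Pv=v$ and $P\lambda(x_\beta)=0$, the iteration sends $v$ to $v^+=P(v-y)$. Moreover, $(v_i-y_i)^2\le v_i^2-y_iv_i$. Apply Lemma 3.1 with the weight $e^{-\operatorname{dist}(\cdot,p)/(2\rho)}$. After enlarging $\Theta$, we get

$$E_p(v^+)\le(1+\Theta^2/\rho^2)\big(E_p(v)-G_p\big). \tag{3.5}$$

By Step 1, we may also assume that $E(Hx_\beta)$ and $E(H(u^0-\tilde u))$ are at most $\Theta^2\rho^2$.

Now choose $\rho=256\Theta^4$ and write $E=E(v)$. If $E\le2\Theta^2\rho^2$, then (3.5) gives $E(v^+)\le4\Theta^2\rho^2$. If $2\Theta^2\rho^2\le E\le64\Theta^2\rho^2$, then (3.4) gives, for every $p$,

$$E_p(v)-G_p\le\Big(1-\frac1{\Theta\sqrt E}\Big)E_p(v)+\frac{\Theta\rho^2}{\sqrt E}\le E-\frac{\sqrt E}{2\Theta}\le E-\frac\rho2.$$

In this case (3.5) yields

$$E(v^+)\le E-\rho/2+64\Theta^4=E-\rho/4.$$

Consequently, a stage of $T\ge256\Theta^2\rho$ iterations that starts with $\sqrt E\le8\Theta\rho$ keeps this bound and ends with $\sqrt E\le2\Theta\rho$.

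*Step 4: continuation.* At $t=0$ we have $\sqrt E\le2\Theta\rho$. When $\beta$ is doubled, with $2\beta\varepsilon\le1$, the vector $v$ becomes $2v+2Hx_\beta-Hx_{2\beta}$. The next stage therefore starts with $\sqrt E\le7\Theta\rho$.

By induction, $\|Hx\|_\infty\le9\Theta\rho$ as long as $\beta_t\varepsilon\le1$. By (2.7), $\|u^t-\tilde u\|_\infty\le9\Gamma\Theta\rho/\beta_t$. □

For the actual data, $H\tilde u-b-d$ can be large on the exceptional set $\mathcal A$. We handle this by comparing Algorithm 1 with a run on modified data.

THEOREM 3.4 (Pointwise restoration). *Let Assumptions 1 and 2 and (2.1) hold, and let $T\ge k^C$ with $C$ sufficiently large. Let $\mathcal B$ be the set in Proposition 2.1, so that $\mathbb P(p\in\mathcal B)\le e^{-ck}$ for each $p$. Then, simultaneously for all images $\tilde u$ with $\|\tilde u\|_\infty\le1$, all pixels $p$ and all $t\ge0$, Algorithm 1 satisfies*

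$$|u^t(p)-\bar u(p)|\le T^2\Big(2^{-t/T}+\|\bar u-\tilde u\|_\infty+\|\xi\|_\infty+e^{-\operatorname{dist}(p,\ \mathcal S(\tilde u)\cup\mathcal B)/T^2}\Big).$$

*Every minimizer of (1.2) satisfies the same bound without the term $2^{-t/T}$.*

*Proof.* Take $\mathcal A$ and $d$ from Proposition 2.3, and put

$$\varepsilon=\mu\|K(\bar u-\tilde u)+\xi\|_\infty,\qquad\ell=\operatorname{dist}(p,\mathcal A).$$

The entries of $H\tilde u-b-d$ are bounded by $\varepsilon$ outside $\mathcal A$ and by $2\Gamma$ on $\mathcal A$.

Let $\hat b$ equal $H\tilde u$ on $\mathcal A$ and $b$ elsewhere. Let $\hat u^j$ be the iterates (2.2) with data $\hat b$, started from $u^0$. Theorem 3.3 gives

$$\|\hat u^j-\tilde u\|_\infty\le\Gamma^C/\beta_j\qquad\text{if }\beta_j\varepsilon\le1. \tag{3.6}$$

If $\mathcal A$ is empty, the two runs coincide. Otherwise let $w=e^{\operatorname{dist}(\cdot,\mathcal A)/(2\rho_0)}$ and $\theta_j=\|w(u^j-\hat u^j)\|_\infty$. We have $\theta_0=0$ and $\|w(b-\hat b)\|_\infty\le2\Gamma$. Since clipping is 1-Lipschitz, (2.2), (3.1) and Lemma 3.1 give $\theta_{j+1}+1\le\Gamma^C(\theta_j+1)$. Hence, for some $\Delta\le\Gamma^C$,

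$$|u^j(p)-\hat u^j(p)|\le\Gamma^{Cj}e^{-\ell/(2\rho_0)}\le2^{-j}\le1/\beta_j\qquad\text{if }j\le\ell/\Delta. \tag{3.7}$$

Lemma 3.1 with $w=1$ also gives $\|u^{i+1}-u^i\|_\infty\le\Gamma^C/\beta_i$. Summing, we obtain

$$\|u^t-u^j\|_\infty\le2T\Gamma^C/\beta_j\qquad(t\ge j). \tag{3.8}$$

Suppose that $\varepsilon\le1$. Let $j\le t$ be the largest integer with $\beta_j\varepsilon\le1$ and $j\le\ell/\Delta$. By maximality,

$$1/\beta_j\le4\big(2^{-t/T}+\varepsilon+2^{-\ell/(\Delta T)}\big).$$

Adding (3.6)–(3.8) gives

$$|u^t(p)-\tilde u(p)|\le T\Gamma^C\big(2^{-t/T}+\varepsilon+2^{-\ell/(\Delta T)}\big).$$

If $\varepsilon>1$, the same inequality follows from (3.8) with $j=0$. Since $\varepsilon\le\Gamma(\|\bar u-\tilde u\|_\infty+\|\xi\|_\infty)$, the first assertion follows when $T$ exceeds a large enough power of $\Gamma=k^s$.

Finally, let $u$ minimize (1.2) and put $h=u-\tilde u$. There is a subgradient $\lambda$ of the 1-norm at $Hu-b$ with $H^\top\lambda=0$. It satisfies

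$$\lambda_i(Hh)_i\ge|(Hu-b)_i|-|(H\tilde u-b)_i|\ge\tau_{d_i}((Hh)_i)-2|(H\tilde u-b-d)_i|.$$

Lemma 3.2 with $w=e^{-\operatorname{dist}(\cdot,p)/\rho_0}$ gives $|h(p)|\le\Gamma^C(\varepsilon+e^{-\ell/(2\rho_0)})$. This proves the second assertion. □

## 4. Recovery results.

**4.1. Sampled scenes.** A *scene* is a map $U:\mathbb R^2/\mathbb Z^2\to[0,1]^m$ that is locally Lipschitz, with bounded gradient, outside an edge set $\mathcal C$. We require the following of $\mathcal C$.

- It is a finite union of compact, regular, smooth simple arcs and closed curves.
- These meet only at endpoints of arcs, and at nonzero angles. We call the endpoints *vertices*.
- Each of them either is straight or has curvature with finitely many zeros.

We sample the scene as $\bar u(p)=U((p+\theta)/n)$, with $\theta$ uniform in $[0,1)^2$. Assumption 2 is understood conditionally on $\theta$. In this subsection, constants may also depend on $U$.

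In pixel units the edge set is $\mathcal C_n=n\mathcal C-\theta$, and almost surely it contains no pixel. If $r\le cn$ and $p$ is farther than $Cr$ from the vertices of $\mathcal C_n$, then the square of radius $r$ about $p$ meets at most one short arc of $\mathcal C_n$. This arc is a graph over its tangent and has curvature at most $C/n$. It divides the pixels of the square into two sides.

LEMMA 4.1. *With probability at least $1-CR^5/n$, the following holds for every $p$ farther than $CR$ from the vertices: if $Q(p,20R)$ has pixels on both sides of an arc, then a line strictly separates the two sides.*

*Proof.* We may assume that $R^5\le cn$. Straight arcs need no argument. For a curved arc, label the pixels of the square by $\sigma=\pm1$ according to their side. Let $\psi$ be the suitably oriented signed Euclidean distance to a tangent of the arc at a point in the square. With $a=CR^2/n$, we have $\sigma\psi\ge-a$ at every pixel of the square.

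Any triangle of pixels with $|\psi|\le300Ra$ has area at most $CR^4/n<1/2$. All these pixels therefore lie on one line $\Lambda$.

Suppose that the labels along $\Lambda$ change at most once. Then there is an affine function $\psi_1$ with $\sigma\psi_1\ge2a$ at the pixels on $\Lambda$ and $|\psi_1|\le300Ra$ on the square. Indeed, take a constant if there is no change. Otherwise take $\pm4a$ times the coordinate along $\Lambda$, measured from the midpoint of the change. Then $\sigma(\psi+\psi_1)>0$ at all pixels, so the sides are separated.

Thus separation can fail only if a lattice line $\Lambda$, with primitive direction $v$ of length at most $CR$, crosses the arc twice. By Rolle's theorem, the arc then has a point with tangent parallel to $v$ within distance $CR^2/n$ of $\Lambda$. This point is $nZ-\theta$, where $Z$ is one of at most $C$ points of $\mathcal C$ determined by $v$. The bound on their number holds because the tangent angle is piecewise strictly monotone.

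It follows that $v^\perp\cdot(nZ-\theta)$ is within $CR^3/n$ of an integer. This quantity is uniform modulo one, so the event has probability at most $CR^3/n$. Summing over the $O(R^2)$ directions proves the lemma. □

THEOREM 4.2 (Restoration in nearly linear time). *Let $\bar u$ be sampled from a fixed scene. Let $\xi=0$, and let the hypotheses of Theorem 3.4 hold with $T=\lceil k^C\rceil$ and $C\log n\le k\le n^{1/6}$. With probability tending to one as $n\to\infty$, the following hold.*

1. *Suppose that $k$ is at most a fixed power of $\log n$. After $t=\lceil T\log_2n\rceil$ iterations, which cost $n^2\,\mathrm{polylog}\,n$ operations,*
$$|u^t(p)-\bar u(p)|\le CT^4\,\frac{\log n}{n}$$
*at every pixel farther than $CT^2\log n$ from the vertices. This includes the pixels adjacent to edges.*

2. *Suppose that $U$ is piecewise constant and has no vertices. Then $\bar u$ is the unique minimizer of (1.2), and $\|u^t-\bar u\|_\infty\le T^22^{-t/T}$ for all $t$.*

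*Proof.* The set $\mathcal B$ is empty except with probability $n^2e^{-ck}\le1/n$. Since $R^5/n\le Cn^{-1/36}$, the conclusion of Lemma 4.1 also holds with probability tending to one.

For assertion 2, this gives $\mathcal S(\bar u)=\emptyset$. Apply Theorem 3.4 with $\tilde u=\bar u$.

For assertion 1, let $r=\lceil2T^2\log n\rceil$ and take $p$ farther than $Cr$ from the vertices. On each of the at most two sides in $Q(p,r)$, replace $\bar u$ by one of its values on that side. Leave the other pixels unchanged and call the result $\tilde u$. Then $\|\bar u-\tilde u\|_\infty\le Cr/n$. By Lemma 4.1,

$$\operatorname{dist}(p,\mathcal S(\tilde u))\ge r-20R\ge T^2\log n.$$

Theorem 3.4 now gives the bound. □

**4.2. Limits of recovery.** The value $1/2$ in Assumption 2 cannot be increased.

PROPOSITION 4.3. *Let $\xi=0$. In place of Assumption 2, suppose that in one channel the noise entries on a square $Q$ of side $\lceil C_2k\rceil$ are independent and satisfy $\mathbb P(\omega_j>0)\ge(1+\delta)/2$. If the constant $C_2$ is large enough, then with probability at least $1-e^{-ck^2}$ the image $\bar u$ does not minimize (1.2).*

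*Proof.* Let $r$ be the side of $Q$, let $g$ be the indicator of $Q$ in that channel, and put $h=K_0^{-1}g$. Then $\|Dh\|_1\le Cr$ and $\|Kh-g\|_1\le Ckr$. By Hoeffding's inequality, $\tau_{-\omega}(g)\le-\delta r^2/2$ with the stated probability. The derivative of the objective at $\bar u$ along $h$ is then at most

$$Cr+\mu(Ckr-\delta r^2/2).$$

Since $\mu\ge1/k$, this is negative for large $C_2$. □

The same argument applies to negative noise. Consider random-valued noise of density $\nu$, uniform on $[0,1]$, and a blurred intensity $g\in[0,1]$. The two sign probabilities are $\nu(1-g)$ and $\nu g$, so the critical density at that intensity is $1/(2\max\{g,1-g\})$. It equals $1/2$ in black or white regions, whereas it is one for balanced salt-and-pepper noise. This agrees with the remark in [18] that random-valued noise is the harder of the two.

Next we show that some exceptional set is needed, and that the choice of discretization matters.

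PROPOSITION 4.4. *Let $\mathrm{TV}$ be the anisotropic or the isotropic total variation. Fix a pattern on a finite square. Suppose that $\mathrm{TV}$ has a negative derivative at this pattern along some $h_0$ supported in the interior of the square. If $k$ is large enough, depending also on the pattern, then no image containing the pattern minimizes $\mathrm{TV}(u)+\mu\|Ku-f\|_1$, whatever $f$ is.*

*Proof.* Let $B$ average over an $r\times r$ square, and put $h=(I-B)^sh_0$. Then $\mathrm{TV}(h-h_0)\le C\|h_0\|_1/r$. Fix $r$ so large that the derivative of $\mathrm{TV}$ along $h$ is still bounded above by a negative constant.

Telescoping gives $I-B=B_1D_1+B_2D_2$, with convolutions $B_i$ of norm at most $Cr$. Hence $\mu\|Kh\|_1\le Cr^s\mu k^{-s}\|h_0\|_1$, which tends to zero as $k\to\infty$ by (2.1). So $h$ is a descent direction. □

For anisotropic TV, the corner $\mathbf 1_{\{y\le-|x|\}}$ is such a pattern, since lowering its tip pixel has derivative $-2$.

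For isotropic TV, even the straight edge $\mathbf 1_{\{x-y\ge1\}}$ is one. Let $F$ be finitely supported, with $F(j+1)-F(j)$ equal to $-1$ at $j=0$, to $1/4$ at $j=\pm2,\pm3$, and to zero otherwise. Take $h_0=F(x-y)$ on many consecutive rows and zero elsewhere. Each interior row contributes $-1+1/\sqrt2$ to the derivative, and the ends contribute a bounded amount. The bias of this discretization against sharp diagonal edges is well known [7]. Here it shows that exact recovery of straight edges is special to the anisotropic model.

## 5. Concluding remarks.

For smooth cross-channel blurs, we have bounded the error of anisotropic FTVd at every pixel and every iteration, under impulsive noise up to the median threshold. The bound is independent of the image size. Corners, junctions, textures and noise clusters affect other pixels only through an exponentially decaying term.

The powers of $k$ in our bounds are large and have not been optimized, so the results do not predict the particular iteration counts in [18]. The experiments there also use kernels with jumps, such as single averages and sharply truncated Gaussians, which Assumption 1 excludes. We do not know whether Theorem 3.4 extends to those kernels.
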